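\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Every matroid is the capacity region of a\\ multiple access channel with three input letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe proved that a matroid describes the rate region of a binary multiple access channel (MAC) with uniform inputs exactly when the matroid is binary. We study how far this theorem extends to the capacity region, where the input distributions are free. In general it does not extend. The polytope of every matroid, representable or not, is the capacity region of an explicit MAC with three input letters, and two letters suffice if every element is parallel to another one. The number three is optimal. We prove that if every series class of a matroid on $m$ elements has at least $\kappa\log m$ elements, for an absolute constant $\kappa$, then some positive multiple of its polytope is the capacity region of a binary MAC if and only if the matroid is binary. We also show that, when a unit of rank is worth $\log q$ for an integer $q\ge2$, the smallest input alphabet that serves all matroids has exactly $q+1$ letters. Sections 1 and 2 collect the background, and Section 3 contains these results. Section 4 shows that with no bound on the alphabet, every down-closed polytope in the nonnegative orthant is a capacity region.
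\end{abstract}

\section{Rate Regions}

All alphabets are finite and logarithms are natural, so one bit is $\log2$. We put $E_m=\{1,\dots,m\}$. For $S\subseteq E_m$ we write $x[S]=(x_i)_{i\in S}$ and $R(S)=\sum_{i\in S}R_i$.

\begin{definition}
A MAC with $m$ users and input alphabet $\X$ is a family of distributions $W(\cdot|x)$, $x\in\X^m$, on an output alphabet $\Y$. It is binary if $|\X|=2$. If the input $X$ has a product distribution $P$ and $Y$ is the output, we set
\[
I[S](P,W)=I(X[S];Y\,|\,X[S^c]),\qquad
\R(P,W)=\{R\in\mR_+^m: R(S)\le I[S](P,W)\ \ \forall S\}.
\]
The capacity region $\C(W)$ is the convex hull of $\bigcup_P\R(P,W)$, where $P$ ranges over the product distributions.
\end{definition}

The union is compact, so no closure is needed. By the theorem of Ahlswede and Liao, $\C(W)$ is the set of rates at which the users can communicate reliably \cite[Ch.~15]{ct}. The function $S\mapsto I[S](P,W)$ is a polymatroid rank function, so for each $S$ some point of $\R(P,W)$ has $R(S)=I[S](P,W)$ \cite{edmonds,th}.

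We need three facts on channels with a single binary user. The first follows from strict concavity, the second is the Kuhn--Tucker condition \cite[Thm.~4.5.1]{gallager}, and the third is due to Majani and Rumsey \cite{mr}; see also \cite{sf}.

\begin{lemma}\label{single}
Let $V$ be a channel with input alphabet $\{0,1\}$ and capacity $c>0$.
\begin{enumerate}
\item There is a unique input distribution $P$ that achieves the capacity.
\item If $Q$ is the resulting output distribution, then $D(V(\cdot|a)\|Q)=c$ for $a=0,1$.
\item $P(a)\ge1/e$ for $a=0,1$.
\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{face} is a set $\{x\in\X^m:x[S^c]=z\}$. The users in $S$ are \emph{free} and the others are \emph{frozen}. An \emph{edge} in direction $k$ is a face whose only free user is $k$; the restriction of a MAC to an edge is a single-user channel. A nonnegative function \emph{factors} on a face if it has the form $\prod_{k\in S}g_k(x_k)$ there.
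\end{definition}

\section{Matroids and Their Polytopes}

We use the terminology of \cite{oxley}. A matroid $M$ has ground set $E_m$, rank function $r$ and dual $M^*$. The bases of $M^*$ are the complements of the bases of $M$, and its rank function satisfies
\begin{equation}\label{dual}
r(S)=|S|-r^*(E_m)+r^*(S^c).
\end{equation}
The uniform matroid $U_{k,m}$ has rank function $\min(|S|,k)$. A matroid is binary if it is representable over $\F_2$.

\begin{definition}
Two elements are \emph{parallel} if they form a circuit. This relation divides the elements other than loops into \emph{parallel classes}. The \emph{series classes} of $M$ are the parallel classes of $M^*$.
\end{definition}

Replacing an element of a basis by a parallel element gives another basis. Any matroid is a minor of one in which all series classes have at least $t$ elements: replace each element of $M^*$ by $t$ copies and take the dual. We call this the $t$-fold series extension.

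\begin{definition}
The polytope of $M$ is $\Pi(M)=\{R\in\mR_+^m:R(S)\le r(S)\ \ \forall S\}$.
\end{definition}

\begin{thm}[Edmonds \cite{edmonds}]\label{edm}
The vertices of $\Pi(M)$ are the indicator vectors of the independent sets.
\end{thm}

\begin{thm}[Tutte, see \cite{oxley}]\label{tutte}
The non-binary matroids are exactly those with a $U_{2,4}$ minor.
\end{thm}

\section{Extremal Capacity Regions}

Abbe \cite{abbe} showed that the matroids whose rank function, in bits, is $I[\cdot](P,W)$ for a binary MAC $W$ and uniform $P$ are exactly the binary matroids. These channels are the limits of the polarization process of \cite{at}. Later work has treated the related question of representing a rank function by the entropies of $q$-ary variables. Such a representation forces linearity over $\F_q$ for $q=2,3$ \cite{bc,as} and for $q=4,5$ (see \cite{kk4,kk5} and the references there), but not for $q=9$ \cite{sa}. The V\'amos matroid has no such representation for any $q$ \cite{seymour}.

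All these results concern one distribution. So do the standard examples of polymatroidal capacity regions, such as the Gaussian MAC and the linear deterministic MAC, where a single input distribution gives the whole region. Here we ask which matroids occur when the distribution may vary. We know of no earlier treatment of this question.

\begin{definition}
A MAC $W$ \emph{realizes} $M$ at scale $c>0$ if $\C(W)=c\,\Pi(M)$.
\end{definition}

\begin{thm}\label{all}
Let $q\ge2$ be an integer. Every matroid is realized at scale $\log q$ by a MAC with $q+1$ input letters. In particular, every matroid polytope is the capacity region, in bits, of a MAC with three input letters.
\end{thm}

The proof uses the following criterion, which is also the starting point of the lower bounds.

\begin{lemma}\label{crit}
A MAC $W$ realizes $M$ at scale $c$ if and only if both of the following hold.
\begin{itemize}
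\item[(C1)] $I(X[S];Y\,|\,X[S^c]=z)\le c\,r(S)$ for every $S$, every $z$ and every product distribution of $X[S]$.
\item[(C2)] For every basis $B$ there are a vector $z_B$ and a product distribution $P^B$ of $X[B]$ such that $I(X[B];Y\,|\,X[B^c]=z_B)=c|B|$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\C(W)=c\,\Pi(M)$. Some point of $\R(P,W)$ has $R(S)=I[S](P,W)$, so $I[S](P,W)\le c\,r(S)$. Taking $P$ deterministic outside $S$ gives (C1). The vector $c\one_B$ is an extreme point of $\C(W)$, so it lies in some $\R(P,W)$. Then $I[B](P,W)\ge c|B|$. This is an average over $z$ of terms that are at most $c|B|$, which gives (C2).

Conversely, (C1) gives $\C(W)\subseteq c\,\Pi(M)$. By (C2), $\C(W)$ has a point supported on $B$ with sum $c|B|$. Its coordinates are at most $c$, so it is $c\one_B$. Since $\C(W)$ is convex and down-closed, Theorem \ref{edm} gives the reverse inclusion.
\end{proof}

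The channel below selects an independent subset of the active users, as a contention resolution scheme does \cite{cvz}, and replaces the other inputs by noise. Uniform noise was used in a similar way in \cite{lals}, to penalize inputs that lose a game.

\begin{proof}[Proof of Theorem \ref{all}]
Let $\X=\{0,\dots,q-1\}\cup\{*\}$ and $\Y=\{0,\dots,q-1\}^m$. Given $x$, let $A(x)=\{i:x_i\ne*\}$ be the set of active users, and let
\[
L(x)=\{i\in A(x):\ i\text{ is not spanned by }A(x)\cap E_{i-1}\}
\]
be its greedy basis. The coordinates of the output are independent given $x$, with
\[
Y_i=x_i\ \text{ for }i\in L(x),\qquad Y_i\text{ uniform}\ \text{ for }i\notin L(x).
\]
The receiver is not told $L(x)$.

If the users of a basis $B$ send uniform letters of $\{0,\dots,q-1\}$ and the others send $*$, then $Y[B]=X[B]$. This proves (C2).

For (C1), fix $S$ and $x[S^c]=z$, and let $T$ be the set of active users outside $S$. Put
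\[
L_0=\{i\in T:\ i\text{ is not spanned by }S\cup(T\cap E_{i-1})\}.
\]
Then $|L_0|=r(S\cup T)-r(S)$. Whatever the users in $S$ send, we have $A(x)\subseteq S\cup T$, and therefore $L_0\subseteq L(x)$ and $|L(x)|\le r(S\cup T)$. In particular $Y[L_0]$ is constant on this face. Hence, on this face,
\[
H(Y)\le(m-|L_0|)\log q,\qquad H(Y|X)\ge(m-r(S\cup T))\log q .
\]
Subtracting gives
\begin{equation}\label{joint}
I(X[S];Y\,|\,X[S^c]=z)\le r(S)\log q
\end{equation}
for every joint distribution of $X[S]$.
\end{proof}

\begin{remark}
The vertices of the region are reached without coding and without error. Since \eqref{joint} holds for dependent inputs, the region meets the cut-set bound, so feedback does not enlarge it.
\end{remark}

\begin{remark}
Several input distributions are needed in general, however large the alphabets. Suppose that $I[\cdot](P,W)=c\,r$ for a single $P$. By the chain rule and \eqref{dual},
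\[
H(X[S]\,|\,Y)=c\,r^*(S)+\sum_{i\in S}(H(X_i)-c).
\]
The Zhang--Yeung inequality \cite{zy} holds for the left side and is unaffected by the additive term. Thus $r^*$ satisfies it on disjoint sets. The V\'amos matroid is isomorphic to its dual and violates this inequality \cite{dfz}, yet it is a capacity region by Theorem \ref{all}.
\end{remark}

Two parallel users can simulate the letter $*$.

\begin{thm}\label{par}
Suppose that every parallel class of $M$ has at least two elements. Then for every integer $q\ge2$, $M$ is realized at scale $\log q$ by a MAC with $q$ input letters.
\end{thm}

\begin{proof}
The users send letters of $\{0,\dots,q-1\}$, and loops are ignored. A parallel class emits $*$ if at least two of its users send nonzero letters, and otherwise it emits the sum of its letters. The emitted letters enter the channel of Theorem \ref{all} for the matroid with one element in each class.

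If $X[S^c]$ is frozen, only the classes that meet $S$ can change their letter. They have rank $r(S)$, so \eqref{joint} gives (C1). For (C2), a user outside the basis $B$ sends $0$ if its class meets $B$, and sends $1$ otherwise.
\end{proof}

So every matroid, once each element is doubled, is the capacity region of a binary MAC. By Knuth's bound \cite{knuth}, binary MACs with $2m$ users therefore realize $2^{2^{m-O(\log m)}}$ matroids or more. At most $2^{4m^2}$ of these are binary.

\begin{remark}
The obstruction $U_{2,4}$ of \cite{abbe} is realized even without doubling. Over $\F_2$, take
\[
Y=(x_1+x_3+x_4,\ \ x_2+x_3+x_4+x_1x_2x_4).
\]
There are four outputs, so (C1) holds at scale $\log2$. The map $x[B]\mapsto Y$ is a bijection for $B=\{3,4\}$ when the other users send $1$, and for every other pair $B$ when the other users send $0$.
\end{remark}

\subsection{The extra letter is necessary}

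\begin{thm}\label{qary}
For every integer $q\ge2$ and all sufficiently large $m$, no MAC with $q$ input letters realizes $U_{m-2,m}$ at scale $\log q$.
\end{thm}

\begin{proof}
Suppose that $W$ does. By (C2), for all $i<j$ there is a face $F_{ij}=\{x:x_i=a_{ij},\,x_j=b_{ij}\}$ on which the mutual information reaches $(m-2)\log q$. The input is then uniform on $F_{ij}$ and is determined by the output. So the distributions $W(\cdot|x)$, $x\in F_{ij}$, have disjoint supports.

By Ramsey's theorem we may relabel the users so that $(a_{ij},b_{ij})=(a,b)$ for all $i<j\le s$, where $s\to\infty$ as $m\to\infty$. Let $X$ be uniform on $\X^m$. By (C1), $H(X|Y)\ge2\log q$.

The letter $X_k$ is determined by $Y$ and $X[E_{k-1}]$ whenever $X$ lies in one of the faces $F_{12},F_{34},\dots$ whose frozen users precede $k$. This fails with probability $(1-q^{-2})^{\lfloor(k-1)/2\rfloor}$. Summing over $k>s$ in the chain rule, we get
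\begin{equation}\label{lowH}
H(X[E_s]\,|\,Y)\ge2\log q-o(1).
\end{equation}

Call a word in $\X^s$ typical if, for every $\ell$, each letter occurs $\ell/q\pm s^{2/3}$ times in its last $\ell$ positions. By Hoeffding's inequality, $X[E_s]$ is typical with probability $1-o(1/s)$. We claim that for large $s$, at most $q^2-1$ typical words have positive probability given any output $y$. This yields $H(X[E_s]|Y)\le\log(q^2-1)+o(1)$, contrary to \eqref{lowH}.

Suppose that there are $q^2$ such words. No two of them share an $a$ at one position and a $b$ at a later position, since they would extend to distinct inputs in the same face $F_{ij}$, both of which can produce $y$. Take any $q$ of the words, and let $k$ be the first position, if there is one, at which all of them have $a$. After position $k$ their occurrences of $b$ are disjoint. By typicality, at all but $qs^{2/3}$ of the later positions exactly one of them has $b$, and at such a position they do not all agree. So these $q$ words share an $a$ in at most $1+qs^{2/3}$ positions.

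This holds for each choice of $q$ words. Hence, at all but $o(s)$ positions, at most $q-1$ of the $q^2$ words have $a$. The letter $a$ then occurs at most $(q-1)s+o(s)$ times in total, whereas typicality requires $qs-o(s)$ occurrences. The claim follows.
\end{proof}

\subsection{Long series classes}

Theorem \ref{qary} leaves open that a noisy binary MAC, perhaps with biased optimal inputs, could realize any matroid at a small scale. The next theorem excludes this. It also gives a class of matroids on which the characterization of \cite{abbe} does extend to capacity regions.

\begin{thm}\label{series}
There is an absolute constant $\kappa$ with the following property. Let $M$ be a matroid on $m\ge2$ elements in which every series class has at least $\kappa\log m$ elements. Then $M$ is realized at some scale $c>0$ by a binary MAC if and only if $M$ is binary.
\end{thm}

For large $t$, the $t$-fold series extension of $U_{2,4}$ satisfies the hypothesis and is not binary. Together with Theorems \ref{all} and \ref{qary}, this determines the alphabet sizes.

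\begin{corol}
The least number of input letters with which every matroid can be realized at some scale is $3$. For each integer $q\ge2$, the least number with which every matroid can be realized at scale $\log q$ is $q+1$.
\end{corol}

The proof of Theorem \ref{series} rests on two lemmas. The first one describes the faces in (C2), which are no longer noiseless.

\begin{lemma}\label{face}
Let a binary MAC $W$ realize $M$ at scale $c$. Let $B$, $z_B$ and $P^B$ be as in (C2), and let $F=\{x:x[B^c]=z_B\}$. Then $W(y|\cdot)$ factors on $F$ for every $y$. Each edge of $F$ in direction $k$ has capacity $c$ and optimal input $P^B_k$.
\end{lemma}

\begin{proof}
Work on $F$ with input $P^B$. By the chain rule and (C1),
\[
c|B|=\sum_{k\in B}H(X_k)-H(X[B]|Y)\le\sum_{k\in B}\big(H(X_k)-H(X_k|Y,X[B-k])\big)\le c|B|.
\]
So each term $I(X_k;Y|X[B-k])$ of the second sum equals $c>0$, and each $P^B_k$ has full support. Every edge has capacity at most $c$ by (C1), so $P^B_k$ achieves $c$ on every edge of $F$ in direction $k$.

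The first inequality is also an equality. Expanding $H(X[B]|Y)$ with $k$ first gives $H(X_k|Y)=H(X_k|Y,X[B-k])$ for every $k$. The inputs are therefore independent given $Y$, and $W(y|\cdot)$ factors by Bayes' rule.
\end{proof}

The second lemma says that such faces, arranged in the pattern of $U_{2,4}$, force a large sum rate. The matroid requires a loss of $2c$ relative to the sum of the single-user capacities, but the channel can lose only about $4c/3$.

Let $A=A_1\sqcup A_2\sqcup A_3\sqcup A_4$ consist of four blocks of $s$ users, and put $n=4s$. Fix letters $a_{\alpha\beta}\in\{0,1\}$ for $\alpha\ne\beta$. The \emph{marked faces} of $\{0,1\}^A$ are
\begin{equation}\label{marked}
F_{ij}=\{x:x_i=a_{\alpha\beta},\ x_j=a_{\beta\alpha}\},\qquad i\in A_\alpha,\ j\in A_\beta,\ \alpha\ne\beta .
\end{equation}
We write $x^{k,a}$ for $x$ with its $k$th coordinate set to $a$. For a MAC $V$ on $A$ and a product distribution $P$, we put $Q_{x,k}=\sum_aP_k(a)V(\cdot|x^{k,a})$.

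\begin{lemma}\label{key}
Let $c>0$, and suppose that $P_k(a)\ge1/e$ for all $k$ and $a$. Suppose also that on every marked face $F$,
\begin{itemize}
\item[(F1)] $V(y|\cdot)$ factors for every $y$;
\item[(F2)] $D(V(\cdot|x)\|Q_{x,k})=c$ for every $x\in F$ and every free user $k$.
\end{itemize}
Then, for $X\sim P$,
\[
I(X;Y)\ge c\,\big(n-\tfrac43-o(1)\big),
\]
where $o(1)$ depends only on $s$ and tends to $0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
We take $s$ large. All implied constants are absolute. Since $c$ can be arbitrarily small, each error term has to carry a factor $c$.

Let $\delta=s^{-1/3}$ and $p_\alpha(a)=\frac1s\sum_{k\in A_\alpha}P_k(a)$. Choose a letter $b_\alpha$ with $p_\alpha(b_\alpha)\le1/2$. Let $G$ be the set of $x$ such that, for all $\alpha$ and $a$,
\[
\Big|\frac1s\sum_{k\in A_\alpha}\one\{x_k=a\}-p_\alpha(a)\Big|\le\delta,
\qquad
\Big|\frac1s\sum_{k\in A_\alpha}\frac{\one\{x_k=a\}}{P_k(a)}-1\Big|\le\delta .
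\]
By Hoeffding's inequality, $\e=P(G^c)$ decays faster than any power of $s$. A point of $G$ has each letter at least $s/3$ times in each block. So, given any three users, it lies in a marked face in which they are free.

When $Q_{x,k}(y)>0$, define
\[
\sigma_k(a)=\frac{V(y|x^{k,a})}{Q_{x,k}(y)}\in[0,e],\qquad
\pi_k(a)=P_k(a)\sigma_k(a),\qquad d_k(a)=\sigma_k(a)-1 .
\]
Thus $\pi_k$ is the law of $X_k$ given $Y=y$ and $X[A-k]=x[A-k]$. When $V(y|x)>0$, let $\pi=\pi^{x,y}$ be the product of the $\pi_k$. It gives positive probability to $x$.

\medskip\noindent\emph{Step 1: moment bounds.}
Let $\phi(\sigma)=\sigma\log\sigma-\sigma+1$. On $[0,e]$ we have $\phi(\sigma)\ge(\sigma-1)^2/(2e)$. For $x\in G$, condition (F2) at $x^{k,a}$ gives
\begin{equation}\label{phi}
\E_{Q_{x,k}}\,\phi(\sigma_k(a))=c.
\end{equation}
Moreover $\E_{Q_{x,k}}d_k(a)=0$ and $V(\cdot|x)=(1+d_k(x_k))Q_{x,k}$. Using the Cauchy--Schwarz inequality for the second estimate, we obtain for all $x\in G$
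\begin{equation}\label{mom}
\E[d_k(a)^2\,|\,X=x]=O(c),\qquad
\big|\E[d_k(a)\,|\,X=x]\big|=\big|\E_{Q_{x,k}}d_k(x_k)d_k(a)\big|=O(c).
\end{equation}

\medskip\noindent\emph{Step 2: given $y$, the measure $\pi$ takes at most two values on $G$.}
Fix $y$, and let $\Phi(y)=\{\pi^{x,y}:x\in G,\ V(y|x)>0\}$. We call such an $x$ a \emph{witness} of $\pi^{x,y}$. We first show:
\begin{equation}\label{share}
\text{if $\pi,\pi'\in\Phi(y)$ give positive probability to the same marked face, then $\pi=\pi'$.}
\end{equation}
Let the face be $F_{ij}$, let $x,x'$ be witnesses, and take $k\notin\{i,j\}$. Obtain $\tilde x\in F_{ij}$ from $x$ by resetting coordinates $i$ and $j$. The point $x$ lies in a marked face in which $i,j,k$ are free. Since $V(y|\cdot)$ factors there and $\pi(F_{ij})>0$, we have $V(y|\tilde x)>0$ and $\pi_k^{\tilde x,y}=\pi_k$. The same holds for $\tilde x'$ and $\pi'$. Now (F1) on $F_{ij}$ gives $\pi_k=\pi'_k$.

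It remains to treat $i$ and $j$. Take a marked face that contains $x$ and in which $i,j$ are free. It has positive probability under $\pi$, and hence under $\pi'$, because the two measures agree on its frozen users. The argument above, applied to this face, gives $\pi_i=\pi'_i$ and $\pi_j=\pi'_j$. This proves \eqref{share}.

Say that block $\alpha$ \emph{separates} $\pi$ and $\pi'$ if there is a letter $a$ with $\pi_k(a)\pi'_k(a)=0$ for all $k\in A_\alpha$. If two blocks fail to separate, then $\pi$ and $\pi'$ give positive probability to a common marked face. So any two distinct members of $\Phi(y)$ are separated by at least three blocks.

Suppose that block $\alpha$ separates $\pi,\pi'\in\Phi(y)$ with the letter $a$, and write $b=b_\alpha$ and $p=p_\alpha(b)$. We claim that there is a partition $A_\alpha=Z\sqcup Z'$ such that
\begin{equation}\label{part}
\begin{aligned}
&\text{each witness of $\pi$ has at most $2\delta s$ letters $b$ in $Z'$,}\\
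&\text{each witness of $\pi'$ has at most $2\delta s$ letters $b$ in $Z$.}
\end{aligned}
\end{equation}
If $a=b$, take $Z=\{k\in A_\alpha:\pi_k(b)>0\}$; both counts are then zero. If $a\ne b$, take $Z'=\{k\in A_\alpha:\pi_k(a)>0\}$. Witnesses of $\pi$ then equal $b$ throughout $Z$, and witnesses of $\pi'$ equal $b$ throughout $Z'$. Counting their letters $a$ gives $|Z|,|Z'|\ge(1-p-\delta)s\ge(p-\delta)s$. A witness has at most $(p+\delta)s$ letters $b$ in the block, so \eqref{part} follows. In both cases $|Z|,|Z'|\ge(p-3\delta)s\ge s/3$.

If $\Phi(y)$ had three members, one of the four blocks would separate all three pairs. In that block, the positions of $b_\alpha$ in three witnesses would form sets of size at least $(1/e-\delta)s$. By \eqref{part}, any two of these sets share at most $4\delta s$ positions. Their union would have at least $(3/e-15\delta)s$ elements, which exceeds $s$ because $e<3$. Hence $|\Phi(y)|\le2$.

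Let $\Omega$ be the event that $X\in G$ and $|\Phi(Y)|=2$, and from now on write $\pi=\pi^{X,Y}$. On $\Omega$, take a separating block, its letter $a$, and a witness of the other member of $\Phi(Y)$. Wherever this witness has $a$ in the block, $\pi_k(a)=0$ and $d_k(a)=-1$. Thus $\sum_{k,a}d_k(a)^2\ge s/3$ on $\Omega$. By \eqref{mom} and Markov's inequality,
\begin{equation}\label{omega}
\Pr(\Omega\,|\,X=x)=O(c)\qquad\text{for every }x\in G.
\end{equation}

\medskip\noindent\emph{Step 3: the entropy of $\pi$.}
We show that
\begin{equation}\label{ent}
H(\pi\,|\,Y,\ X\in G)\le\big(\tfrac43+o(1)\big)c .
\end{equation}
For each $y$ with $|\Phi(y)|=2$ and each separating block, fix a partition as in \eqref{part}. Each member of $\Phi(y)$ owns one part, namely the one that holds most of the letters $b_\alpha$ of its witnesses.

Fix $\alpha$, put $b=b_\alpha$, and let $\Omega_\alpha\subseteq\Omega$ be the event that block $\alpha$ separates. On $\Omega_\alpha$, let $Z$ be the part owned by $\pi$, let $z_\alpha=|Z|/s\ge1/3$, and set
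\[
\lambda_k=\log(1/z_\alpha)\ \text{ for }k\in Z,\qquad\lambda_k=-\log s\ \text{ for }k\in A_\alpha-Z .
\]
Outside $\Omega_\alpha$ set $\lambda_k=0$. Conditioning on $X[A-k]$ and using \eqref{phi} and $\phi\ge0$, we get $\E[\one\{X\in G\}\phi(\sigma_k(b))]\le c$. Since $\phi(\sigma)\ge\lambda\sigma+1-e^\lambda$ for every real $\lambda$,
\begin{equation}\label{fenchel}
\E\big[\lambda_k\sigma_k(b)+1-e^{\lambda_k}\big]\le c\qquad(k\in A_\alpha).
\end{equation}

We now replace $\sigma_k(b)$ by $\tau_k=\one\{X_k=b\}/P_k(b)$, using $\E[\tau_k|X[A-k],Y]=\sigma_k(b)$. Consider first the event that $X^{k,0}$ and $X^{k,1}$ both lie in $G$. These points share a marked face, so by \eqref{share} they give the same $\pi$ whenever both can produce $Y$. On this event $\lambda_k$ is therefore almost surely a function of $(X[A-k],Y)$, and the replacement leaves the expectation unchanged. The complementary event has probability $O(\e)$ and depends only on $X$. By \eqref{omega}, its intersection with $\Omega$ has probability $O(\e c)$. So the replacement changes the left side of \eqref{fenchel} by $O(\e c\log s)=o(c)$.

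On $\Omega_\alpha$, the definition of $G$ and \eqref{part} give
\[
\frac1s\sum_{k\in A_\alpha}\lambda_k\tau_k\ge(1-\delta-2e\delta)\log\frac1{z_\alpha}-2e\delta\log s=\log\frac1{z_\alpha}-o(1),
\]
while $\frac1s\sum_{k\in A_\alpha}(1-e^{\lambda_k})=-(1-z_\alpha)/s$. Averaging \eqref{fenchel} over $k$ and using $\Pr(\Omega)=O(c)$, we obtain
\[
\E\big[\one_{\Omega_\alpha}\log(1/z_\alpha)\big]\le c+o(c).
\]
For a given $y$ and a separating block $\alpha$, the two possible values of $z_\alpha$ add up to $1$. By Gibbs' inequality,
\[
H(\pi\,|\,Y=y,\,X\in G)\le\E[\log(1/z_\alpha)\,|\,Y=y,\,X\in G].
\]
At least three blocks separate when $|\Phi(y)|=2$, and the entropy is zero when $|\Phi(y)|=1$. Summing over the four blocks gives $3(1-\e)H(\pi|Y,\,X\in G)\le4c+o(c)$, which is \eqref{ent}.

\medskip\noindent\emph{Step 4: the sum rate.}
Write $\E_G$, $H_G$ and $I_G$ for quantities conditioned on $X\in G$. We use $\pi(\cdot|G)$ as a trial distribution for $X$ given $(Y,\pi)$. Gibbs' inequality, (F2) and $\log u\le u-1$ give
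\begin{equation}\label{trial}
I_G(X;Y,\pi)\ge\E_G\log\frac{\pi(X)/\pi(G)}{P(X)/P(G)}
=cn-\E_G\log\frac{\pi(G)}{P(G)}\ge cn-\frac{\e-\E_G\,\pi(G^c)}{1-\e}.
\end{equation}
For any numbers $d_1,\dots,d_n\ge-1$ with $\Delta=\sum d_k^2$, we have
\[
\prod_k(1+d_k)\ge1+\sum_kd_k-6n\Delta .
\]
Indeed, for $\Delta\le1/4$ this follows from $\log(1+d_k)\ge d_k-d_k^2$ and $e^u\ge1+u$. For $\Delta>1/4$ the right side is at most $1+\sqrt{n\Delta}-6n\Delta\le0$.

Apply this inequality to $\pi(x')=P(x')\prod_k(1+d_k(x'_k))$ for a fixed $x'$. By \eqref{mom}, $\E_G\,\pi(x')\ge P(x')(1-O(n^2c))$. Summing over $x'\notin G$ shows that the last fraction in \eqref{trial} is at most $O(\e n^2c)=o(c)$. Finally, the event $X\in G$ is determined by $X$, so
\[
I(X;Y)\ge(1-\e)I_G(X;Y)\ge(1-\e)\big(I_G(X;Y,\pi)-H_G(\pi|Y)\big)\ge c\big(n-\tfrac43-o(1)\big),
\]
by \eqref{ent} and $\e n=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{series}]
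If $M$ is represented by a binary matrix, the linear deterministic MAC with that matrix satisfies (C1) and (C2) at scale $\log2$.

For the other direction we first fix the constants. Let $\theta=1-e^{-2}$. Choose $s$ so large that $16\theta^s$ and the term $o(1)$ of Lemma \ref{key} add up to less than $2/3$. By the product Ramsey theorem \cite{grs}, there is an $s_0$ such that every colouring of $E_{s_0}^4$ with $2^{12}$ colours is constant on a product of four sets of size $s$. Choose $\kappa$ such that $t=\lceil\kappa\log m\rceil$ satisfies
\[
t\ge12s_0^2,\qquad m\,\theta^{\lfloor t/2\rfloor}\le1\qquad\text{for all }m\ge2.
\]
Suppose that $M$ is not binary and that a binary MAC $W$ realizes it at scale $c$.

\medskip\noindent\emph{Step 1: reduction to faces with two frozen users.}
By Theorem \ref{tutte} and the self-duality of $U_{2,4}$, the matroid $M^*$ has a $U_{2,4}$ minor. Every minor arises by contracting an independent set and deleting a coindependent set \cite{oxley}. So there are a set $J$ and four further elements $u_1,\dots,u_4$ such that all six sets $J\cup\{u_\alpha,u_\beta\}$ are bases of $M^*$. Let $S_\alpha$ be the series class of $u_\alpha$, and let $T_v$ be that of $v\in J$. These classes are distinct, and each has at least $t$ elements. Put $N=E_m-\bigcup_{v\in J}T_v$. By \eqref{dual},
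\begin{equation}\label{corank}
r(N)=|N|-2 .
\end{equation}

Choose $s_0$ users in each $S_\alpha$, and list the $6s_0^2$ pairs of chosen users from different classes. Add to the list a matching of $\lfloor t/2\rfloor$ disjoint pairs between the remaining users of $S_1$ and $S_2$. The list has at most $t$ pairs.

The $\ell$th pair, together with the $\ell$th element of every $T_v$, is the complement of a basis of $M$. Condition (C2) prescribes a letter for each of these users. A user outside $N$ receives at most one prescription, so we can freeze $X[N^c]$ in agreement with all of them. Call the resulting MAC on $N$ again $W$. For every listed pair $\{i,j\}$ it has a face $F_{ij}$, with only $i$ and $j$ frozen, on which the conclusions of Lemma \ref{face} hold.

\medskip\noindent\emph{Step 2: a common input distribution.}
Fix $k\in N$. Two listed faces in which $k$ is free, and whose frozen pairs are disjoint, share an edge in direction $k$. By Lemma \ref{single} they assign the same optimal input to $k$. Any two listed faces in which $k$ is free are linked in this way through a third, because the matching has at least six pairs. So there is a single $P_k$ that is optimal on all edges in direction $k$ of all listed faces, and $P_k(a)\ge1/e$. Let $X[N]$ have the product distribution $P$.

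\medskip\noindent\emph{Step 3: a lower bound.}
Colour each quadruple of chosen users, one from each $S_\alpha$, by the twelve letters frozen in its six faces. We obtain blocks $A_\alpha\subseteq S_\alpha$ of size $s$ on which the faces have the form \eqref{marked}. Let $A$ be their union, and let $V$ be the MAC on $A$ obtained by averaging $W$ over $X[N-A]$.

Averaging preserves factorization, so (F1) holds. On a marked face with $k$ free, factorization shows that the likelihood ratio in the divergence of (F2) depends only on $y$ and $x_k$, and is the same for $W$ and $V$. The divergence for $V$ is thus an average of divergences for $W$, each equal to $c$ by Lemma \ref{single}. So (F2) holds, and Lemma \ref{key} gives
\begin{equation}\label{big}
I(X[A];Y)>c\,(|A|-2+16\theta^s).
\end{equation}

\medskip\noindent\emph{Step 4: an upper bound.}
Order $N$ with $A$ first, then the matching pair by pair, and then the remaining users. Let $X_{<k}$ denote the inputs that precede $k$. Suppose that a value $x_{<k}$ places the input in a listed face whose frozen users precede $k$. Then $X_k$ is independent of the later inputs, both with and without conditioning on $Y$. Revealing those inputs does not change the information about $X_k$, so $I(X_k;Y|X_{<k}=x_{<k})=c$.

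Each listed face has probability at least $e^{-2}$, and faces with disjoint frozen pairs are independent events. Hence $I(X_k;Y|X_{<k})\ge c(1-\theta^\ell)$ if $\ell$ disjoint listed pairs precede $k$. The set $A$ contains $s$ such pairs, and
\[
2\sum_{\ell\ge s}\theta^\ell+m\,\theta^{s+\lfloor t/2\rfloor}\le(2e^2+1)\theta^s\le16\theta^s .
\]
By (C1), \eqref{corank} and the chain rule,
\[
c(|N|-2)\ge I(X[N];Y)\ge I(X[A];Y)+c\,(|N|-|A|-16\theta^s).
\]
This contradicts \eqref{big}.
\end{proof}

We do not know whether $\kappa\log m$ can be replaced by a constant in Theorem \ref{series}. By Theorem \ref{par}, the hypothesis cannot be dropped.

\section{Extensions}

The input alphabet in Theorem \ref{all} does not depend on the matroid. If the alphabet is allowed to depend on the region, all polyhedral capacity regions can be described. A set $\K\subseteq\mR_+^m$ is down-closed if $0\le R'\le R$ and $R\in\K$ imply $R'\in\K$.

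\begin{thm}
A nonempty polytope $\K\subseteq\mR_+^m$ is the capacity region of a MAC with finite alphabets if and only if it is down-closed.
\end{thm}

\begin{proof}
Capacity regions are down-closed by definition. Conversely, let $\K$ be down-closed, with vertices $v^1,\dots,v^\ell$. The channel can ignore the users whose rate vanishes on $\K$, so we assume that $(\eta,\dots,\eta)\in\K$ for some $\eta>0$. We also assume $m\ge2$, since a single user is handled by an erasure channel. Choose $\gamma\in(0,1]$ with $\gamma m\log2\le\eta$.

Consider the $q$-ary channel that copies its input with some probability at most $1/2$, and otherwise outputs a uniform letter. For $q$ large enough, we can choose such a channel $V_{a,i}$ with capacity $v^a_i/\gamma$ for every $a$ and $i$. If $U$ is the uniform distribution, then for every input $u$,
\[
D(V_{a,i}(\cdot|u)\|U)=v_i^a/\gamma,\qquad D(U\|V_{a,i}(\cdot|u))\le\log2 .
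\]
User $i$ sends a pair $(a_i,u_i)\in E_\ell\times E_q$. With probability $1-\gamma$ the output is an erasure. Otherwise it is a vector with independent coordinates, where $Y_i\sim V_{a,i}(\cdot|u_i)$ if $a_1=\dots=a_m=a$, and $Y_i\sim U$ if the $a_j$ are not all equal. The users achieve $v^a$ by agreeing on $a$. Hence $\K\subseteq\C(W)$.

Let $P$ be a product input, and let $\rho_a$ be the probability that all users choose $a$. Fix $i$ and the inputs of the other users. If these users disagree, user $i$ conveys nothing. If they agree on $a$, compare the unerased output with the product distribution in which $Y_i\sim U$ and $Y_j\sim V_{a,j}(\cdot|u_j)$ for $j\ne i$. The divergence is $v^a_i/\gamma$ if $a_i=a$, and at most $m\log2$ otherwise. Mutual information is at most the mean divergence from any fixed output distribution, so
\[
I[\{i\}](P,W)\le\sum_a\rho_av^a_i+\Big(1-\sum_a\rho_a\Big)\eta\qquad\text{for every }i.
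\]
The right sides are the coordinates of a convex combination of points of $\K$. Since $\K$ is down-closed, $\R(P,W)\subseteq\K$, and therefore $\C(W)\subseteq\K$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abbe} E.~Abbe, Mutual information, matroids and extremal dependencies, arXiv:1012.4755, 2010.
\bibitem{as} E.~Abbe and S.~Spirkl, Entropic matroids and their representation, arXiv:1909.12175, 2019.
\bibitem{at} E.~Abbe and E.~Telatar, Polar codes for the $m$-user MAC, arXiv:1002.0777, 2010.
\bibitem{bc} A.~Beimel and B.~Chor, Universally ideal secret-sharing schemes, \emph{IEEE Trans. Inform. Theory} 40, 1994.
\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen, Submodular function maximization via the multilinear relaxation and contention resolution schemes, \emph{SIAM J. Comput.} 43, 2014.
\bibitem{ct} T.~Cover and J.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
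\bibitem{dfz} R.~Dougherty, C.~Freiling and K.~Zeger, Networks, matroids, and non-Shannon information inequalities, \emph{IEEE Trans. Inform. Theory} 53, 2007.
\bibitem{edmonds} J.~Edmonds, Submodular functions, matroids, and certain polyhedra, in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.
\bibitem{gallager} R.~Gallager, \emph{Information Theory and Reliable Communication}, Wiley, 1968.
\bibitem{grs} R.~Graham, B.~Rothschild and J.~Spencer, \emph{Ramsey Theory}, 2nd ed., Wiley, 1990.
\bibitem{kk4} M.~H.~Kalantari and S.~Khazaei, Four-entropic matroids are quaternary, arXiv:2608.20553, 2026.
\bibitem{kk5} M.~H.~Kalantari and S.~Khazaei, Five-entropic matroids are quinary, arXiv:2611.11970, 2026.
\bibitem{knuth} D.~Knuth, The asymptotic number of geometries, \emph{J. Combin. Theory Ser. A} 16, 1974.
\bibitem{lals} F.~Leditzky, M.~Alhejji, J.~Levin and G.~Smith, Playing games with multiple access channels, \emph{Nature Communications} 11, 2020.
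\bibitem{mr} E.~Majani and H.~Rumsey, Two results on binary-input discrete memoryless channels, \emph{Proc. IEEE Int. Symp. Inform. Theory}, 1991.
\bibitem{oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.
\bibitem{seymour} P.~Seymour, On secret-sharing matroids, \emph{J. Combin. Theory Ser. B} 56, 1992.
\bibitem{sf} N.~Shulman and M.~Feder, The uniform distribution as a universal prior, \emph{IEEE Trans. Inform. Theory} 50, 2004.
\bibitem{sa} J.~Simonis and A.~Ashikhmin, Almost affine codes, \emph{Des. Codes Cryptogr.} 14, 1998.
\bibitem{th} D.~Tse and S.~Hanly, Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities, \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{zy} Z.~Zhang and R.~Yeung, On characterization of entropy function via information inequalities, \emph{IEEE Trans. Inform. Theory} 44, 1998.
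\end{thebibliography}

\end{document}
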